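\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}

\newcommand\bfE{\mathbf E}
\newcommand\bfP{\mathbf P}
\newcommand\R{\mathbb R}
\newcommand\bY{\boldsymbol Y}
\newcommand\bxi{\boldsymbol\xi}
\newcommand\btheta{\boldsymbol\theta}
\newcommand\KL{D_{\rm KL}}
\newcommand\cK{\mathcal K}
\newcommand\cV{\mathcal V}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\arsinh}{arsinh}
\def\hat{\widehat}
\def\le{\leqslant}
\def\ge{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Necessary and sufficient temperatures for denoising by
exponential weights under general noise distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the temperatures at which the exponentially weighted aggregate
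satisfies a sharp oracle inequality. We give an explicit sufficient
condition that applies to any independent centered noise and depends on
the prior only through its diameter. For every distribution of iid noise,
the condition is necessary up to a universal factor, and it is exactly
necessary when the diameter is unrestricted. For bounded noise, we also
find the exact temperature separating a regret of order $\log m$ from a
regret of order at least $\sqrt n$. For Bernoulli observations, the known
condition $\beta\ge 8/3$ becomes $\beta\ge1.135$, and the transition occurs
at $\beta\approx1.002$.
\end{abstract}

\section{Introduction}

Suppose that we observe
\[
  \bY=\btheta^*+\bxi\in\R^n,
\]
the sum of an unknown signal and a centered noise, and that we wish to
recover $\btheta^*$ with the help of given vectors
$\btheta_1,\dots,\btheta_m$. In model-selection aggregation \citep{Tsyb03},
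an estimator $\hat\btheta$ is judged by its regret
\begin{equation}\label{eq:regret}
  \bfE\|\hat\btheta-\btheta^*\|^2-\min_{j\le m}\|\btheta_j-\btheta^*\|^2,
\end{equation}
the optimal order of which is $\log m$. Given a prior $\pi_0$ on $\R^n$ and
a temperature $\beta>0$, the exponentially weighted aggregate (EWA) is
\[
  \hat\btheta=\int\btheta\,\hat\pi(d\btheta),\qquad
  \hat\pi(d\btheta)\propto e^{-\|\bY-\btheta\|^2/\beta}\,\pi_0(d\btheta).
\]
The guarantee one seeks for it is the sharp oracle inequality
\begin{equation}\label{eq:OI}
  \bfE\|\hat\btheta-\btheta^*\|^2\le\mathcal O_\beta:=
  \inf_\pi\Big\{\int\|\btheta-\btheta^*\|^2\,\pi(d\btheta)
  +\beta\KL(\pi\|\pi_0)\Big\}.
\end{equation}
If $\pi_0$ is uniform on the $m$ candidates, \eqref{eq:OI} bounds the regret
by $\beta\log m$. The bound deteriorates as $\beta$ grows, so one wants to
know how small $\beta$ can be for a given noise.

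For Gaussian noise, the condition $\beta\ge4\sigma^2$ goes back to
\citet{LB06}. \citet{DT08} extended it to distributions with a bounded Stein
kernel, a class containing no nondegenerate discrete distribution.
\citet{Dal20} treated bounded symmetric noise, with a temperature growing
linearly in the diameter $D$ of the prior, and left open whether discrete
noise can be handled when $D=\infty$. The work closest to ours is
\citep{Dal22}. It assumes that $(1+\alpha)\bxi$ has the law of
$\bxi+\boldsymbol\zeta$, where the entries of $\boldsymbol\zeta$ are
conditionally independent, centered, and satisfy a Bernstein condition with
parameters $v(\alpha),b(\alpha)$. Its main theorem is the bound
\begin{equation}\label{eq:old}
  \bfE\|\hat\btheta-\btheta^*\|^2\le\mathcal O_\beta+
  \Big(\frac{2v'(0)}{\beta-2b(0)D}-1\Big)\bfE[\Var_{\hat\pi}(\btheta)],
  \qquad\beta>2b(0)D.
\end{equation}
The coupling has to be built for each noise, and the question of necessity
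is not addressed. In the different setting of random design, low
temperatures are known to be suboptimal \citep{LM13}, and \citet{HRW26}
recently proved that large constant temperatures give the optimal rate in
expectation.

This note replaces the coupling by an explicit functional of the noise
distribution. For independent entries, the resulting bound is never worse
than \eqref{eq:old} (Theorem~\ref{thm:main}). We then prove a converse for
every noise distribution (Theorem~\ref{thm:converse}), which in particular
answers the question of \citet{Dal20} in the negative. Finally, we determine
the critical temperature of model-selection aggregation under bounded noise
(Theorem~\ref{thm:critical}).

\paragraph{Notation}
The diameter of a prior is the sup-norm diameter of its support. We write
$\Var_{\hat\pi}(\btheta)=\int\|\btheta-\hat\btheta\|^2\hat\pi(d\btheta)$,
and $\mathbf 1$ is the vector of ones in $\R^n$. A centered random variable
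is integrable by definition. The logistic function is $S(x)=1/(1+e^{-x})$.
Its derivative $S'=S(1-S)$ equals $\frac14\cosh^{-2}(x/2)$ and lies between
$\frac14e^{-|x|}$ and $e^{-|x|}$.

\section{Main results}

We state the results here and prove them in Section~\ref{sec:proofs}. For a
centered real random variable $\eta$ and $h>0$, define
\begin{equation}\label{eq:tau}
  \tau_\eta(h)=\sup_{c\in\R}\
  \frac{\bfE[\eta\,S(h\eta+c)]}{h\,\bfE[S'(h\eta+c)]}\in[0,\infty].
\end{equation}
We will see that $\tau_\eta$ is nondecreasing, and we set
$\tau_\eta(\infty)=\sup_h\tau_\eta(h)$. This quantity plays the role of the
variance, to which it is equal when $\eta$ is Gaussian.

\begin{theorem}\label{thm:main}
Let $\beta>0$ and let $\pi_0$ have diameter at most $D\in(0,\infty)$. Assume
that $\bxi$ is integrable and that, for every $i$, the conditional law of
$\xi_i$ given $(\xi_j)_{j\ne i}$ is almost surely centered with
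$\tau(2D/\beta)\le T<\infty$. Then
\begin{equation}\label{eq:main}
  \bfE\|\hat\btheta-\btheta^*\|^2\le\mathcal O_\beta+
  \Big(\frac{4T}\beta-1\Big)\bfE[\Var_{\hat\pi}(\btheta)].
\end{equation}
In particular, \eqref{eq:OI} holds if $\beta\ge4T$. This last claim is also
true for $D=\infty$.
\end{theorem}

For independent entries one takes $T=\max_i\tau_{\xi_i}(2D/\beta)$. Let us
compare the result with \eqref{eq:old} in this case, which covers all the
examples of \citet{Dal22}. Both bounds come from an inequality
\begin{equation}\label{eq:cov}
  2\,\bfE[\bxi^\top\hat\btheta]\le C\,\bfE[\Var_{\hat\pi}(\btheta)]
  \qquad\text{for all priors of diameter at most }D.
\end{equation}
The proof of \eqref{eq:old} gives $C=2v'(0)/(\beta-2b(0)D)$, and ours gives
$C=4T/\beta$. The latter is the smallest constant for which \eqref{eq:cov}
is true. Indeed, put $h=2D/\beta$ and let $\pi_0$ charge the origin and $D$
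times the $i$th basis vector. Then $\hat\theta_i=DS(h\xi_i+c)$ and
$\Var_{\hat\pi}(\btheta)=D^2S'(h\xi_i+c)$, where $c$ runs over $\R$ as the
prior weights vary. Hence $C\ge4\tau_{\xi_i}(h)/\beta$. For independent
entries, Theorem~\ref{thm:main} therefore implies \eqref{eq:old}. For
dependent entries we do not claim that either assumption contains the other.

Optimality in \eqref{eq:cov} concerns a method of proof. The next result
concerns the oracle inequality itself. Call $\beta$ \emph{valid} for
$(\eta,D)$ if, when the $\xi_i$ are iid copies of $\eta$, inequality
\eqref{eq:OI} holds for every $n$, every $\btheta^*$ and every prior of
diameter at most $D$. By Theorem~\ref{thm:main}, every temperature larger
than
\[
  \beta_\eta(D)=\inf\{\beta>0:\ 4\tau_\eta(2D/\beta)\le\beta\},
  \qquad\inf\varnothing=\infty,
\]
is valid.

\begin{theorem}\label{thm:converse}
Let $\eta$ be any centered random variable, with law $P_\eta$.
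\begin{enumerate}
\item[(a)] If $D<\infty$ and $\beta$ is valid for $(\eta,D)$, then
\[
  \beta\ge\beta_\eta(D)/12.
\]
Moreover, $\bfE e^{t\eta}\le e^{\beta t^2/4}$ for $|t|\le2D/\beta$, and
$\beta\ge4\Var(\eta)$.
\item[(b)] The temperature $\beta$ is valid for $(\eta,\infty)$ if and only
if $\beta\ge4\tau_\eta(\infty)$. This is equivalent to the inequality
between measures
\begin{equation}\label{eq:stein}
  \bfE[\eta\,1_{\{\eta>x\}}]\,dx\le(\beta/4)\,P_\eta(dx).
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:stein} says that $\eta$ has a Stein kernel bounded by
$\beta/4$. Its sufficiency is due to \citet[Theorem 1]{DT08}; what is new in
(b) is its necessity, with the same constant. It fails at every temperature
for every nondegenerate discrete noise. For finite $D$, the factor $12$ has
not been optimized, and we do not determine the smallest valid temperature
exactly.

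For bounded noise, an exact answer is available if one asks only for a
regret of the optimal order. Fix $L,D>0$ and $0<\sigma\le L/2$, and let
$\beta_c=\beta_c(\sigma,L,D)$ be the solution of
\begin{equation}\label{eq:betac}
  \sum_{k=0}^\infty\cosh^{-2}\Big(\frac{(k+1/2)LD}{\beta}\Big)
  =\frac{4\sigma^2}{LD}.
\end{equation}
It exists and is unique, since the left-hand side increases continuously
from $0$ to $\infty$ with $\beta$.

\begin{theorem}\label{thm:critical}
Consider the problems in which the $\xi_i$ are independent and centered,
each has variance at most $\sigma^2$ and values in an interval of length
$L$, and $\pi_0$ is uniform on $m$ vectors and has diameter at most $D$.
\begin{enumerate}
\item[(a)] If $\beta>\beta_c$, there is $C=C(\beta,\sigma,L,D)$ such that the
regret \eqref{eq:regret} of the EWA is at most $C\log m$ in all these
problems.
\item[(b)] If $\beta<\beta_c$, there is $c>0$ such that, for every large
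$n$, the regret is at least $c\sqrt n$ in one of these problems with $m=2$.
\end{enumerate}
\end{theorem}

The boundary case $\beta=\beta_c$ is left open.

\section{Instantiation to common noise distributions}

In this section the $\xi_i$ are independent and centered, $\pi_0$ has
diameter at most $D$, and $h=2D/\beta$. We use two rules that follow from
\eqref{eq:tau}. The bound $\tau(h)\le T$ is preserved by mixtures of
centered laws, because it is a family of inequalities linear in the law.
Also, $\tau_{\eta+\eta'}\le\tau_\eta+\tau_{\eta'}$ for independent
$\eta,\eta'$, as one sees by conditioning on each summand in turn.

\subsection{Bounded noise}

Let $\eta$ equal $\ell(1-\rho)$ with probability $\rho$ and $-\ell\rho$
otherwise. Let $s_1,s_0$ be the corresponding values of $S'(h\eta+c)$. The
identity $S(y)-S(x)=2\sinh(\frac{y-x}2)\sqrt{S'(x)S'(y)}$ gives
\[
  \bfE[\eta S(h\eta+c)]=2\rho(1-\rho)\,\ell\sinh(h\ell/2)\sqrt{s_0s_1}.
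\]
The quantity $\bfE S'(h\eta+c)=\rho s_1+(1-\rho)s_0$ is at least
$2\sqrt{\rho(1-\rho)s_0s_1}$. It is also at least
$e^{-h\ell/2}\sqrt{s_0s_1}$, because $\log S'$ is $1$-Lipschitz. Thus
\begin{equation}\label{eq:two}
  \tau_\eta(h)\le\frac\ell h\min\Big\{\sqrt{\rho(1-\rho)}\,\sinh(h\ell/2),\
  \rho(1-\rho)(e^{h\ell}-1)\Big\}.
\end{equation}
A centered law on an interval is a mixture of centered laws charging at most
two points of that interval \citep[Chapter 14]{Kal02}. If the interval has
length $L$, we get $\tau(h)\le L\sinh(hL/2)/(2h)$.

\begin{corollary}\label{cor:bounded}
If each $\xi_i$ takes its values in an interval of length $L$, then for all
$\beta>0$,
\[
  \bfE\|\hat\btheta-\btheta^*\|^2\le\mathcal O_\beta+
  \Big(\frac LD\sinh\frac{LD}\beta-1\Big)\bfE[\Var_{\hat\pi}(\btheta)].
\]
Hence \eqref{eq:OI} holds for $\beta\ge\beta_1:=LD/\arsinh(D/L)$.
\end{corollary}

The condition in \citep[Corollary 3]{Dal22} is $\beta\ge2L^2+\frac23LD$. By
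Theorem~\ref{thm:critical}, no temperature below $\beta_c(L/2,L,D)$ works
for this class. Both $\beta_1$ and $\beta_c(L/2,L,D)$ are equivalent to
$L^2$ as $D/L\to0$, and to $LD/\log(D/L)$ as $D/L\to\infty$. To see this for
$\beta_c$, compare the series \eqref{eq:betac} with an integral in the first
regime and with its first term in the second. So
Corollary~\ref{cor:bounded} is asymptotically exact at both ends, and the
true dependence on $D$ is sublinear.

\subsection{Bernoulli and binomial noise}

Bound \eqref{eq:two} with $\ell=1/k$ and subadditivity give the following.

\begin{corollary}
Let $kY_i$ be binomial with parameters $(k,\theta_i^*)$. If $\pi_0$ is
supported by $[0,1]^n$, then \eqref{eq:OI} holds for
$\beta\ge1/(k\log(1+\sqrt2))$. If $\btheta^*$ and the support of $\pi_0$ lie
in $[0,\rho]^n$, it also holds for $\beta\ge2\rho/(k\log\frac32)$.
\end{corollary}

The first threshold is less than $1.135/k$, against $8/(3k)$ in
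\citep{Dal22}. The second is less than $5\rho/k$ and vanishes with $\rho$,
whereas the corollaries of that paper require $\beta>2/k$ for every $\rho$.
For $k=1$ and candidates in $[0,1]^n$, the critical temperature is
$\beta_c(1/2,1,1)\approx1.002$: for odd $n$, the example proving
Theorem~\ref{thm:critical}(b) belongs to this model.

\subsection{Gaussian, Poisson and double exponential noise}

Let $\eta$ be centered and infinitely divisible, with Gaussian variance
$s^2$ and L\'evy measure $\Pi$. Suppose that
$\Lambda(t)=\log\bfE e^{t\eta}$ is finite in a neighborhood of $[-h,h]$.
Then
\begin{equation}\label{eq:ID}
  \tau_\eta(h)=h^{-1}\max\{\Lambda'(h),-\Lambda'(-h)\}.
\end{equation}
The lower bound is obtained by letting $c\to\mp\infty$ in \eqref{eq:tau}.
For the upper bound, apply the covariance identity
$\bfE[\eta g(\eta)]=\bfE[s^2g'(\eta)+\int z\{g(\eta+z)-g(\eta)\}\Pi(dz)]$
\citep[see][]{AH19} to $g=S(h\,\cdot+c)$, and note that
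\begin{equation}\label{eq:incr}
  z\{S(x+hz)-S(x)\}=S'(x)\,\frac{z(e^{hz}-1)}{1-p+pe^{hz}},\qquad p=S(x).
\end{equation}
The fraction is convex in $p\in[0,1]$. Its $\Pi$-integral is therefore
largest at $p=0$ or $p=1$, where it equals $\Lambda'(h)-s^2h$ and
$-\Lambda'(-h)-s^2h$, respectively. This proves \eqref{eq:ID}.

\begin{corollary}
Inequality \eqref{eq:OI} holds in each of the following cases:
\begin{itemize}
\item the $\xi_i$ are Gaussian with variance at most $\sigma^2$, and
$\beta\ge4\sigma^2$;
\item the $Y_i$ are Poisson with mean at most $\lambda$, and
$\beta\ge2D/\log(1+\frac D{2\lambda})$;
\item the $\xi_i$ have densities $(2\mu_i)^{-1}e^{-|x|/\mu_i}$ with
$\mu_i\le\mu$, and $\beta\ge4\mu^2+2\mu\sqrt{4\mu^2+D^2}$.
\end{itemize}
\end{corollary}

The first case is the classical one. In the third,
\citet[Corollary 5]{Dal22} states the condition $\beta\ge4\mu^2+2\mu D$, but
a factor $2$ is lost there in the identification of $v$. The value that
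follows from \eqref{eq:old} is $8\mu^2+2\mu D$, which exceeds ours. The
printed condition cannot be sufficient when $D<2\mu$, since
Theorem~\ref{thm:converse}(a) requires $\beta\ge8\mu^2$.

\subsection{Noise with an exponential moment}

Let $\eta$ have variance $\sigma^2>0$ and satisfy
$\bfE|\eta|^k\le\frac12k!\,\sigma^2b^{k-2}$ for all $k\ge3$. The case $k=3$
gives $\sigma\le3b$. Assume that $x=bh<1/2$. By \eqref{eq:incr},
\[
  \bfE[\eta S(h\eta+c)]\le S'(c)\,\bfE[|\eta|(e^{h|\eta|}-1)]
  \le S'(c)\,\sigma^2h\,\frac{1-x/2}{(1-x)^2}.
\]
Since $(\log S')''\ge-1/2$, Jensen's inequality gives
$\bfE S'(h\eta+c)\ge S'(c)e^{-h^2\sigma^2/4}\ge S'(c)(1-9x^2/4)$. Finally,
$(1-2x)(1-x/2)\le(1-x)^2(1-9x^2/4)$, because $x(1-x)^2\le4/27$. Hence
$\tau_\eta(h)\le\sigma^2/(1-2bh)$.

\begin{corollary}
If $\sigma_i^2=\Var(\xi_i)\le\sigma^2$ and
$\bfE|\xi_i|^k\le\frac12k!\,\sigma_i^2b^{k-2}$ for all $i$ and $k\ge3$, then
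\eqref{eq:OI} holds for $\beta\ge4\sigma^2+4bD$.
\end{corollary}

With Theorem~\ref{thm:converse}(a), this shows that for $0<D<\infty$ a valid
temperature exists if and only if $\bfE e^{t|\eta|}<\infty$ for some $t>0$.

\section{Proofs}\label{sec:proofs}

We write $\cV=\bfE[\Var_{\hat\pi}(\btheta)]$ and
$\cK=\bfE[\KL(\hat\pi\|\pi_0)]$. Let $g_i(x)$ and $w_i(x)$ be the mean and
the variance of $\theta_i$ under the measure $\hat\pi$ computed with $\xi_i$
replaced by $x$. These random functions depend only on $(\xi_j)_{j\ne i}$,
and
\[
  g_i'=(2/\beta)\,w_i,\qquad\hat\theta_i=g_i(\xi_i),\qquad
  \cV=\sum_i\bfE[w_i(\xi_i)].
\]

\subsection{Proof of Theorem~\ref{thm:main}}

The key point is that $g_i$ is a mixture of logistic functions with one
common slope. This reduces any linear inequality for $g_i$ to two-point
priors. The argument is of a kind familiar in the theory of complete
Bernstein functions and generalized gamma convolutions \citep{SSV12,Bon92}.

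\begin{lemma}\label{lem:mix}
Let $\mu$ be a probability measure on an interval of length $h$, and let
$g(x)=\int ue^{xu}\mu(du)/\int e^{xu}\mu(du)$. There is a finite positive
measure $\nu$ on $\R$ such that
\[
  g(x)=g(-\infty)+\int S(hx+c)\,\nu(dc),\qquad x\in\R.
\]
\end{lemma}

\begin{proof}
By translation and scaling, we may assume that the interval is $[0,1]$. Let
$M(z)=\int e^{zu}\mu(du)$ with $z=x+\mathrm iy$. If $|y|<\pi$, the real part
of $e^{-\mathrm iy/2}M(z)$ is $\int e^{xu}\cos(y(u-\frac12))\mu(du)>0$. So
$g=M'/M$ is holomorphic in this strip. For $0\le y<\pi$, symmetrization
gives
\[
  |M(z)|^2\operatorname{Im}g(z)=\frac12\iint(u-u')\sin\big(y(u-u')\big)\,
  e^{x(u+u')}\mu(du)\mu(du')\ge0.
\]
Thus $G=g\circ\log$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and has
nonnegative imaginary part on the upper half-plane. On $(0,\infty)$ it is
nondecreasing with values in $[0,1]$.

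By \citep[Theorem 6.2]{SSV12}, a nonnegative function on $(0,\infty)$ with
such an extension and a finite limit at $0$ has the form
$a_0+a_1z+\int_{(0,\infty)}\frac z{z+t}\varrho(dt)$, with $a_0,a_1\ge0$ and
a positive measure $\varrho$. As $G$ is bounded on $(0,\infty)$, we have
$a_1=0$ and $\varrho$ is finite. It remains to note that
$e^x/(e^x+t)=S(x-\log t)$.
\end{proof}

Applying the lemma to a measure on $\{0,h\}\subset[0,h']$, we get
\begin{equation}\label{eq:slopes}
  S(hx+c)=\int S(h'x+c')\,\nu(dc'),\qquad 0<h\le h'.
\end{equation}
Here $\nu$ is a probability measure, as one sees by letting $x\to\infty$.
All these representations can be differentiated under the integral sign. In
particular, \eqref{eq:slopes} implies $\tau_\eta(h)\le\tau_\eta(h')$.

We now prove the theorem, starting with the standard reduction to
\eqref{eq:cov} \citep{DT08,Dal22}. By the Donsker--Varadhan formula,
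$\hat\pi$ minimizes
$\int(\|\btheta-\btheta^*\|^2-2\bxi^\top\btheta)\pi(d\btheta)
+\beta\KL(\pi\|\pi_0)$. Compare it with a deterministic $\pi\ll\pi_0$,
discard $\KL(\hat\pi\|\pi_0)\ge0$, and take expectations. Since
$\int\|\btheta-\btheta^*\|^2d\hat\pi
=\|\hat\btheta-\btheta^*\|^2+\Var_{\hat\pi}(\btheta)$, we obtain
\begin{equation}\label{eq:basic}
  \bfE\|\hat\btheta-\btheta^*\|^2\le\mathcal O_\beta
  +2\,\bfE[\bxi^\top\hat\btheta]-\cV.
\end{equation}
Let $\bfE_i$ denote the expectation given $(\xi_j)_{j\ne i}$, and let
$h=2D/\beta$. Lemma~\ref{lem:mix}, used with $u=2\theta_i/\beta$, gives
$g_i=g_i(-\infty)+\int S(h\,\cdot+c)\nu_i(dc)$. As $\bfE_i\xi_i=0$,
\[
  \bfE_i[\xi_ig_i(\xi_i)]=\int\bfE_i[\xi_iS(h\xi_i+c)]\,\nu_i(dc)
  \le T\int h\,\bfE_i[S'(h\xi_i+c)]\,\nu_i(dc)
  =\frac{2T}\beta\,\bfE_i[w_i(\xi_i)].
\]
Taking expectations and summing over $i$ yields
$2\bfE[\bxi^\top\hat\btheta]\le(4T/\beta)\cV$, and \eqref{eq:main} follows.

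If $D=\infty$ and $\beta\ge4T$, apply \eqref{eq:OI} to $\pi_0$ conditioned on
$[-R,R]^n$. As $R\to\infty$, the estimator converges pointwise, and the
bound $\mathcal O_\beta=-\beta\log\int
e^{-\|\btheta-\btheta^*\|^2/\beta}d\pi_0$ converges as well. Fatou's lemma
concludes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $H$ be the binary entropy, $\kl$ the binary Kullback--Leibler divergence,
and $f(x)=\log(1+e^x)$. Then
\begin{equation}\label{eq:kl}
  \kl(q,S(x))=f(x)-qx-H(q)\ge0,\qquad q\in[0,1].
\end{equation}
For $h>0$ and $c\in\R$, we set
\[
  X=h\eta+c,\quad p=\bfE S(X),\quad W=\bfE S'(X),\quad
  J=h\,\bfE[\eta S(X)],\quad I=\bfE\kl(S(X),p).
\]
Thus $\tau_\eta(h)=\sup_cJ/(h^2W)$. The number $I\le\log2$ is the mutual
information between $\eta$ and a variable $B\in\{0,1\}$ with
$\bfP(B=1\,|\,\eta)=S(X)$. Since
$J=\bfE[(X-\log\frac p{1-p})(S(X)-p)]$, we have
\begin{equation}\label{eq:J}
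  J=I+\bfE\kl(p,S(X)),
\end{equation}
a special case of an identity of \citet{ABTRW22}. The next lemma bounds the
last term. Its proof adds to a product prior one atom of mass $1/2$, chosen
so that the EWA would ignore it although it is better than the EWA.

\begin{lemma}\label{lem:ampl}
If $\beta$ is valid for $(\eta,D)$, then
$\bfE\kl(p,S(X))\le\beta h^2W/4$ for all $0<h\le2D/\beta$ and $c\in\R$.
\end{lemma}

\begin{proof}
Put $d=\beta h/2\le D$, $\gamma=c-\log\frac p{1-p}$, and
\[
  r=\gamma p+d^2W/\beta,\qquad s=\log(1-p)+\bfE f(X).
\]
By \eqref{eq:kl}, the claim is that $s\le r$. Suppose instead that $r<u<s$
for some $u$. Define $t,t'$ by $2dt-d^2=\beta\gamma$ and $2dt'-d^2=\beta u$.
In dimension $2n$, take
\[
  \btheta^*=(t\mathbf1,t'\mathbf1),\qquad
  \bar\btheta=(\mathbf0,d\mathbf1),\qquad
  \pi_0=\tfrac12\delta_{\bar\btheta}+\tfrac12
  \big((1-p)\delta_0+p\delta_d\big)^{\otimes n}\otimes\delta_{\mathbf0}.
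\]
This prior has diameter $d$. Write $X_i=h\xi_i+c$ and
$\omega=\hat\pi(\{\bar\btheta\})$. A direct computation gives
$\hat\theta_i=(1-\omega)dS(X_i)$ for $i\le n$, $\hat\theta_i=\omega d$ for
$i>n$, and
\[
  \log\frac\omega{1-\omega}=nu+h\sum_{i>n}\xi_i
  -\sum_{i\le n}\big(\log(1-p)+f(X_i)\big).
\]
Since $u<s$, the law of large numbers gives $\bfE\omega\to0$. Moreover,
$d^2S^2-2dtS=-d^2S'-\beta\gamma S$. Therefore
\[
  \bfE\|\hat\btheta-\btheta^*\|^2=\|\btheta^*\|^2-n\beta r+O(n\,\bfE\omega),
  \qquad\|\bar\btheta-\btheta^*\|^2=\|\btheta^*\|^2-n\beta u.
\]
The difference is $n\beta(u-r)+o(n)$, whereas \eqref{eq:OI} bounds it by
$\beta\log2$. This is a contradiction.
\end{proof}

Until the last step of the proof, we assume that $\beta$ is valid for
$(\eta,D)$. By \eqref{eq:J} and Lemma~\ref{lem:ampl},
\begin{equation}\label{eq:log2}
  \bfE[\eta S(h\eta+c)]\le\frac\beta4\,h\,\bfE S'(h\eta+c)+\frac{\log2}h,
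  \qquad0<h\le2D/\beta.
\end{equation}

\paragraph{Exponential moments.}
From $f\ge S$ and $H(p)\le p\log(e/p)$ we get
$\bfE\kl(p,S(X))\ge p\log(pe^{-c})$. As $W\le p$, Lemma~\ref{lem:ampl} gives
$pe^{-c}\le e^{\beta h^2/4}$. When $c\to-\infty$, the left-hand side
increases to $\bfE e^{h\eta}$. Validity is preserved by $\eta\mapsto-\eta$,
so
\begin{equation}\label{eq:mgf}
  \bfE e^{t\eta}\le e^{\beta t^2/4},\qquad|t|\le2D/\beta.
\end{equation}

\paragraph{The factor 12.}
Let $h=D/\beta$. We show that $J\le3\beta h^2W$ for every $c$. This gives
$4\tau_\eta(2D/(12\beta))\le4\tau_\eta(h)\le12\beta$, and hence
$\beta_\eta(D)\le12\beta$.

Suppose first that $W\ge p(1-p)/3$. Let $\phi=2h\eta(B-p)-\beta h^2(B-p)^2$.
By \eqref{eq:mgf}, the mean of $e^\phi$ under the product of the laws of
$\eta$ and $B$ is at most $1$. The Donsker--Varadhan inequality and
\eqref{eq:J} give
\[
  2J-\beta h^2p(1-p)=\bfE\phi\le I\le J.
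\]
So $J\le\beta h^2p(1-p)\le3\beta h^2W$.

Suppose now that $W<p(1-p)/3$, and let $q=\bfE S(2X)$. With $y=e^{-|x|}$, we
have
\[
  |S(2x)-S(x)|=S'(x)\frac{1-y^2}{1+y^2}\le S'(x),\qquad
  f(2x)-f(x)=x_+-\log\frac{1+y}{1+y^2}\ge x_+-2S'(x).
\]
The last step uses $\log\frac{1+y}{1+y^2}\le y(1-y)\le2y/(1+y)^2$. The first
bound gives $|q-p|\le W$, so $q\ge\frac23p$ and $1-q\ge\frac23(1-p)$. Apply
Lemma~\ref{lem:ampl} to $(2h,2c)$, noting that $S'(2x)\le S'(x)$. Then use
$H(q)\le\bfE f(X)-cq$, which follows from \eqref{eq:kl}. We obtain
\begin{align*}
  \beta h^2W&\ge\bfE f(2X)-2cq-H(q)\ \ge\ \bfE[f(2X)-f(X)]-cq\\
  &\ge(1-q)\,\bfE X_++q\,\bfE X_--2W\\
  &\ge\tfrac23(\bfE X_+-cp)-2W\ \ge\ \tfrac23J-2W.
\end{align*}
Here we used $c=\bfE X_+-\bfE X_-$ and $J=\bfE[XS(X)]-cp$. Since $S$ is
increasing and $\frac14$-Lipschitz,
\[
  J=\operatorname{Cov}(X,S(X))\ge4\Var(S(X))=4\big(p(1-p)-W\big)\ge8W.
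\]
Hence $\beta h^2W\ge\frac5{12}J\ge J/3$, as required.

\paragraph{The variance.}
By \eqref{eq:mgf}, $\sigma^2=\Var(\eta)$ is finite, and we may assume it is
positive. Let $\eta^{(k)}$ be the sum of $k$ independent copies of $\eta$,
divided by $\sqrt k$. Repeating each coordinate $k$ times and dividing by
$\sqrt k$ embeds $\R^n$ isometrically in $\R^{nk}$. This shows that $\beta$
is valid for $(\eta^{(k)},D\sqrt k)$. So, for any fixed $h$,
\eqref{eq:log2} applies to $\eta^{(k)}$ when $k$ is large. Take $c=0$ and
let $k\to\infty$. The central limit theorem, uniform integrability and
Gaussian integration by parts give
\[
  (\sigma^2-\beta/4)\,h\,\bfE S'(hZ)\le(\log2)/h,
  \qquad Z\sim\mathcal N(0,\sigma^2).
\]
As $h\to\infty$, $h\bfE S'(hZ)$ tends to $(2\pi\sigma^2)^{-1/2}$. Thus
$\beta\ge4\sigma^2$, and (a) is proved.

\paragraph{Unrestricted diameter.}
The condition $\beta\ge4\tau_\eta(\infty)$ is sufficient by
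Theorem~\ref{thm:main}. Conversely, if $\beta$ is valid for $(\eta,\infty)$,
then \eqref{eq:log2} holds for every pair $(h',c')$. Integrating it against
the probability measure in \eqref{eq:slopes} and letting $h'\to\infty$ gives
$\tau_\eta(h)\le\beta/4$ for every $h$.

Finally, Fubini's theorem gives
$\bfE[\eta S(h\eta+c)]=\int hS'(hx+c)\,\bfE[\eta1_{\{\eta>x\}}]\,dx$. So the
inequality $\tau_\eta(h)\le\beta/4$ is exactly \eqref{eq:stein} with both
sides convolved with the probability density $hS'(h\,\cdot)$. These densities
form an approximate identity as $h\to\infty$, which proves the equivalence
in (b).\qed

\subsection{Proof of Theorem~\ref{thm:critical}}

Set $a=2LD/\beta$ and $\Psi=\sum_{k\in\mathbb Z}S'(a(k+\frac12))$. By
\eqref{eq:betac}, $\beta-\beta_c$ has the sign of $LD\Psi-2\sigma^2$, that
is, of $a\Psi-4\sigma^2/\beta$.

The supremum in \eqref{eq:tau} allows every coordinate to be in its worst
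position. We show that, at a cost of order $\sqrt{\cK\cV}$, this position can
be averaged along a lattice. The first lemma applies the
information-theoretic bias bound of \citet{RZ15} to several independent draws
from $\hat\pi$.

\begin{lemma}\label{lem:decor}
Let $Z_1,\dots,Z_n$ be independent and centered conditionally on a
sigma-algebra $\mathcal G$, with $|Z_i|\le R$. Let $s_1,\dots,s_n$ be
$\mathcal G$-measurable, with $|s_i|\le A$. Then
\[
  \Big|\sum_i\bfE[Z_i\,w_i(\xi_i+s_i)]\Big|
  \le2RD\,e^{6AD/\beta}\sqrt{\cK\cV}.
\]
\end{lemma}

\begin{proof}
Let $e_i(\btheta)$ be $e^{2s_i\theta_i/\beta}$ divided by its maximum on the
support of $\pi_0$. There it takes values in $[q,1]$, where
$q=e^{-2AD/\beta}$. We have
\[
  w_i(\xi_i+s_i)=\Big(\int e_i\,d\hat\pi\Big)^{-2}\iint
  \tfrac12(\theta_i-\theta_i')^2e_i(\btheta)e_i(\btheta')\,
  \hat\pi(d\btheta)\hat\pi(d\btheta').
\]
The expansion $x^{-2}=\sum_{k\ge0}(k+1)(1-x)^k$ turns this into
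$\sum_{k\ge0}(k+1)\int F_{ik}\,d\hat\pi^{\otimes(k+2)}$, where
\[
  F_{ik}(\btheta^1,\dots,\btheta^{k+2})=\tfrac12(\theta_i^1-\theta_i^2)^2
  e_i(\btheta^1)e_i(\btheta^2)\prod_{j=3}^{k+2}\big(1-e_i(\btheta^j)\big).
\]
Note that $\bfE\int\sum_iF_{ik}^2\,d\hat\pi^{\otimes(k+2)}
\le\frac12D^2(1-q)^{2k}\cV$.

For $\lambda\in\R$, let
$\phi=\lambda\sum_iZ_iF_{ik}-\frac12\lambda^2R^2\sum_iF_{ik}^2$. At fixed
arguments the $F_{ik}$ are $\mathcal G$-measurable, so $\bfE e^\phi\le1$ by
Hoeffding's lemma. The Donsker--Varadhan and Jensen inequalities give
\[
  \bfE\int\phi\,d\hat\pi^{\otimes(k+2)}\le(k+2)\cK
  +\bfE\log\int e^\phi\,d\pi_0^{\otimes(k+2)}\le(k+2)\cK.
\]
Optimizing over $\lambda$, we get
\[
  \Big|\bfE\int\sum_iZ_iF_{ik}\,d\hat\pi^{\otimes(k+2)}\Big|
  \le RD(1-q)^k\sqrt{(k+2)\cK\cV}.
\]
The claim follows from $\sum_{k\ge0}(k+1)(k+2)(1-q)^k=2q^{-3}$.
\end{proof}

\begin{lemma}\label{lem:lattice}
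If $0<\gamma<a\Psi$, there is an integer $M\ge1$ such that, for all integers
$N\ge1$ and all $c\in\R$,
\[
  \gamma\int_{-N}^NS'(ay+c)\,dy\le\sum_{|k|\le N+2M}S'(ak+c).
\]
\end{lemma}

\begin{proof}
We first check that $\Theta(z)=\sum_{k\in\mathbb Z}S'(ak+z)$ is at least
$\Psi=\Theta(a/2)$ on $\R$. The function $\Theta$ is even and elliptic, with
periods $a$ and $2\pi\mathrm i$ and one double pole per cell, at
$\pi\mathrm i$. So $\Theta'$ has exactly three zeros per cell. Being odd, it
vanishes at $0$, $a/2$ and $a/2+\pi\mathrm i$. Hence $\Theta$ is strictly
monotone on $[0,a/2]$. It is decreasing there because, with $t=2\pi/a$,
\[
  2\int_0^{a/2}\Theta(z)\cos(tz)\,dz=\int_\R S'(z)\cos(tz)\,dz
  =\frac{\pi t}{\sinh(\pi t)}>0.
\]

Write $c=-ay_0$, where by symmetry we may take $y_0\ge0$. If $y_0\le N+M$,
the left-hand side of the claim is at most $\gamma/a$, and the right-hand
side is at least $\Psi-2\sum_{j>M}e^{-aj}$. If $y_0>N+M$, the left-hand side
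is at most $(\gamma/a)e^{-a(y_0-N)}$, and the term $k=N+M$ alone is at least
$\frac14e^{aM}e^{-a(y_0-N)}$. In both cases a large $M$, depending only on
$a$ and $\gamma$, suffices.
\end{proof}

\paragraph{Proof of (a).}
Choose $\gamma\in(4\sigma^2/\beta,a\Psi)$, take $M$ from
Lemma~\ref{lem:lattice}, and choose $N$ so large that
\[
  \delta:=1-\frac{4\sigma^2}{\beta\gamma}\cdot\frac{2N+4M+1}{2N}>0.
\]
Below, $C$ denotes constants depending only on $(\beta,\sigma,L,D)$.

We condition on unordered pairs, as in \citep{SZ20}. Let $\bxi'$ be an
independent copy of $\bxi$. Put $x_i=\min(\xi_i,\xi_i')$ and
$\ell_i=|\xi_i-\xi_i'|\le L$, and let $\mathcal G$ be generated by all the
pairs $(x_i,\ell_i)$. Then $\xi_i=x_i+\epsilon_i\ell_i$, where the
$\epsilon_i$ are iid uniform on $\{0,1\}$ and independent of $\mathcal G$
(an extra coin is tossed when $\ell_i=0$). Define
\[
  U(y)=\sum_i\bfE[\ell_i^2\,w_i(x_i+y\ell_i)],\qquad y\in\R.
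\]
We use four properties of this function. First, since $g_i$ is independent of
$(\xi_i,\xi_i')$,
\begin{equation}\label{eq:U1}
  2\,\bfE[\bxi^\top\hat\btheta]
  =\sum_i\bfE\big[(\xi_i-\xi_i')(g_i(\xi_i)-g_i(\xi_i'))\big]
  =\frac2\beta\int_0^1U(y)\,dy.
\end{equation}
Second, Lemma~\ref{lem:decor} with $Z_i=(2\epsilon_i-1)\ell_i^2$ and
$s_i=y\ell_i$ shows that, for $|y|\le N+2M$,
\begin{equation}\label{eq:U2}
  |U(y+1)-U(y)|=2\Big|\sum_i\bfE[Z_i\,w_i(\xi_i+y\ell_i)]\Big|
  \le C\sqrt{\cK\cV}.
\end{equation}
Third, Lemma~\ref{lem:decor} with the trivial sigma-algebra,
$Z_i=\xi_i^2-\bfE\xi_i^2$ and $s_i=0$ gives
\begin{equation}\label{eq:U3}
  \frac{U(0)+U(1)}2=\sum_i\bfE[\ell_i^2w_i(\xi_i)]
  =\sum_i\bfE[(\xi_i^2+\bfE\xi_i^2)\,w_i(\xi_i)]
  \le2\sigma^2\cV+C\sqrt{\cK\cV}.
\end{equation}
Fourth, when $\ell_i>0$, the variable $u=2\ell_i\theta_i/\beta$ lies in an
interval of length $a$. By Lemma~\ref{lem:mix}, $y\mapsto w_i(x_i+y\ell_i)$
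is then a positive mixture of the functions $S'(ay+c)$. So
Lemma~\ref{lem:lattice} yields
\begin{equation}\label{eq:U4}
  \gamma\int_{-N}^NU(y)\,dy\le\sum_{|k|\le N+2M}U(k).
\end{equation}

By \eqref{eq:U2}, up to errors of at most $C\sqrt{\cK\cV}$, the two sides of
\eqref{eq:U4} equal $2N\gamma\int_0^1U$ and $(2N+4M+1)(U(0)+U(1))/2$.
Together with \eqref{eq:U1} and \eqref{eq:U3}, this gives
\[
  2\,\bfE[\bxi^\top\hat\btheta]-\cV\le-\delta\cV+C\sqrt{\cK\cV}
  \le\frac{C^2}{4\delta}\,\cK.
\]
For the uniform prior, $\cK\le\log m$ and
$\mathcal O_\beta\le\min_j\|\btheta_j-\btheta^*\|^2+\beta\log m$. The claim
now follows from \eqref{eq:basic}.

\paragraph{Proof of (b).}
Two nearly tied candidates are a standard source of lower bounds
\citep[see][]{LM13}. Here we place the tie midway between two lattice points.
Let $\rho\in(0,1/2]$ satisfy $L^2\rho(1-\rho)=\sigma^2$, and let $k_n$ be the
largest element of $\mathbb Z+\frac12$ not exceeding $n\rho$. Fix $t>0$. For
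large $n$, let $B_1,\dots,B_n$ be iid Bernoulli variables with parameter
$k_n/n-t/(L\sqrt n)\in(0,\rho)$, and set
\[
  Y_i=D/2+L(B_i-k_n/n),\qquad\btheta_1=\mathbf0,\qquad\btheta_2=D\mathbf1.
\]
Then $\theta_i^*=D/2-t/\sqrt n$, the noise satisfies the assumptions, and
$\btheta_1$ is the better candidate. The weight of $\btheta_2$ is
$S(a\Delta_n)$, where $\Delta_n=\sum_iB_i-k_n\in\mathbb Z+\frac12$. The
regret equals
\[
  2Dt\sqrt n\;\bfE S(a\Delta_n)-nD^2\,\bfE S'(a\Delta_n).
\]
Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. By the central
limit theorem, $\bfE S(a\Delta_n)\to\int_t^\infty\varphi$. By the local limit
theorem for binomial laws, $\sqrt n\,\bfP(\Delta_n=j)$ is bounded uniformly
in $n$ and $j$, and tends to $L\varphi(t)$ for each $j\in\mathbb Z+\frac12$.
Dominated convergence shows that the regret divided by $\sqrt n$ tends to
\[
  D\varphi(t)\Big(\frac{2t\int_t^\infty\varphi}{\varphi(t)}-LD\Psi\Big).
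\]
As $t\to\infty$, the expression in parentheses tends to $2\sigma^2-LD\Psi$,
which is positive when $\beta<\beta_c$. Fixing a large enough $t$ proves
(b).\qed

\end{document}
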